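# Diagonal-Free Hebbian Couplings Attain the Optimal One-Step Capacity Exponent at Extensive Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed interaction order $p$, diagonal terms change the capacity of a high-order Hopfield model only by a constant factor. We ask what they cost when $p\simeq\tau N$, and whether any couplings outperform the diagonal-free Hebb rule of Abbott and Arian. We consider $e^{rN}$ random patterns, cues of overlap at least $m$, and orders $0<\tau<\tau_m=(1-\sqrt{1-m^2})/2$. Below an explicit rate $R(\tau,m)$, the Abbott–Arian model corrects every unambiguous cue in one synchronous update. Above that rate, as long as typical cues remain unambiguous, no network of order $p$ can do so, whatever its learning rule. The rate tends to the Shannon limit as $\tau\uparrow\tau_m$. The Krotov–Hopfield model, which keeps the diagonal terms, has a strictly smaller one-step rate and needs more than twice the order to reach that limit. For the Abbott–Arian model above capacity, we also find the limiting law of the overlap over any fixed number of updates from a random cue.

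## 1. Introduction

Replacing the pair couplings of the Hopfield model [1] by $p$-body couplings raises its capacity to order $N^{p-1}$. There are two standard constructions. The Abbott–Arian (AA) model [2,3] sums over distinct indices. The Krotov–Hopfield (KH) model [4] uses the $p$-th power of the overlap, and therefore also contains diagonal terms with repeated indices.

Sumikawa and Kabashima [5] compared the two models by dynamical mean-field theory, using Hermite polynomials to subtract the diagonal terms. At fixed $p$ they found qualitatively the same retrieval dynamics. However, the crosstalk variances of the two models differ by the factor $(2p-3)!!/(p-1)!$ [6], which grows exponentially in $p$.

This suggests making the comparison at orders proportional to $N$, where the capacity is exponential. How much of the exponent do the diagonal terms cost? Once they are removed, can a better learning rule gain anything more?

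Rigorous capacity bounds for Hebbian networks are known at fixed or slowly growing order [7–9]. Memories with no restriction on the order can have exponential capacity [10–13], and some reach the sphere-packing rate [10,11]. For optimized couplings of a given order, the upper bounds known to us are that rate and the counting bound [8,14], which ignores basins of attraction. Replica calculations do include robustness [15,16], but concern perceptrons with independent input components or randomly oriented input manifolds.

We determine the optimal exponent for one-step correction of all unambiguous cues, as defined in Section 2, at orders $0<\tau<\tau_m$. It lies strictly below both earlier upper bounds, and the AA model attains it. The main step is the converse, which covers arbitrary couplings, symmetric or not.

Section 2 defines the networks and the retrieval task. Section 3 collects facts about Krawtchouk polynomials, which replace the Hermite polynomials at extensive order. Section 4 proves optimality. Section 5 treats the diagonal terms and the dynamics from a random cue. Section 6 discusses limitations, and Appendix A derives the law of the overlap.

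## 2. Model

The patterns $\xi^0,\dots,\xi^{M-1}\in\{\pm1\}^N$ are independent and uniform. The spins evolve by
$$
\sigma_i(t+1)=\operatorname{sgn}h_i(\sigma(t)),\qquad \operatorname{sgn}0=+1 .
$$
We write $n=N-1$, $k=p-1$ and $m(t)=\xi^0\cdot\sigma(t)/N$. We take $N\to\infty$ with
$$
p/N\to\tau>0,\qquad N^{-1}\ln M\to r>0 .
$$
"With high probability" (whp) means with probability tending to one. The symbols $c,C$ denote positive constants independent of $N$.

A *network of order $p$* is any choice of real polynomials $h_1,\dots,h_N$ of degree at most $k$. Their coefficients may depend on the patterns in any way.

The network is *Hebbian* if
$$
h_i(\sigma)=\sum_\mu \xi_i^\mu F(x_i^\mu),\qquad x_i^\mu=\sum_{j\ne i}\xi_j^\mu\sigma_j, \tag{1}
$$
for a deterministic polynomial $F=F_N$ of degree at most $k$. This class allows arbitrary weights for the lower-order interactions generated by diagonal terms. Up to positive factors, the two models of Ref. [5] have
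$$
F^{\rm AA}\Big(\sum_{l=1}^n z_l\Big)=\sum_{|S|=k}\ \prod_{l\in S}z_l\quad (z\in\{\pm1\}^n),\qquad
F^{\rm KH}(x)=(x+1)^p-(x-1)^p .
$$

With exponentially many patterns, some states are close to several of them. Fix $0<m'<m<1$. A state $\sigma$ is an *unambiguous cue* for $\xi^\mu$ if
$$
\xi^\mu\cdot\sigma\ge mN,\qquad |\xi^\nu\cdot\sigma|\le m'N\quad\text{for all }\nu\neq\mu .
$$
A network *decodes* if one update sends every unambiguous cue, of every pattern, to its pattern.

A *random cue* is obtained by flipping $\lfloor(1-m)N/2\rfloor$ uniformly chosen spins of $\xi^0$. Put
$$
I(u)=\tfrac{1+u}{2}\ln(1+u)+\tfrac{1-u}{2}\ln(1-u).
$$
By a union bound, a random cue is whp unambiguous when $r<I(m')$. The Shannon limit is $I(m)$, the capacity of the binary symmetric channel with flip probability $(1-m)/2$.

## 3. Krawtchouk polynomials (classical results, for context)

### 3.1 The diagonal-free kernel and its rate function

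Give $\{\pm1\}^n$ the uniform measure. Write $\|f\|^2=\mathbb E f^2$ and $\chi_S(z)=\prod_{l\in S}z_l$. The sum $x=\sum_lz_l$ has law $w(x)=e^{-nI(x/n)+O(\ln n)}$ on its support.

The normalized Krawtchouk polynomials
$$
P_j(x)=\binom nj^{-1/2}\sum_{|S|=j}\chi_S(z)
$$
are orthonormal for $w$ and satisfy
$$
xP_j=a_{j+1}P_{j+1}+a_jP_{j-1},\qquad a_j=\sqrt{j(n-j+1)} . \tag{2}
$$
From now on we normalize the AA kernel as $F=P_k$.

Let $\omega(s)=2\sqrt{s(1-s)}$ and $\operatorname{arcosh}_+v=\operatorname{arcosh}\max(v,1)$. For $0\le\tau\le\frac12$ and $0\le u\le1$, define
$$
R(\tau,u)=2\int_0^\tau\operatorname{arcosh}_+\frac{u}{\omega(s)}\,ds . \tag{3}
$$
The integrand is positive exactly for $s<\tau_u:=(1-\sqrt{1-u^2})/2$. The function $R$ is continuous, and it is strictly increasing in $u$ when $\tau>0$.

The substitution $v=1-2s$ gives
$$
\partial_uR(\tfrac12,u)=\int_{\sqrt{1-u^2}}^1\frac{dv}{\sqrt{v^2-(1-u^2)}}=\operatorname{artanh}u=I'(u).
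$$
Consequently,
$$
R(\tau,u)=I(u)\ \text{ for }u\le\omega(\tau),\qquad R(\tau,u)<I(u)\ \text{ for }u>\omega(\tau). \tag{4}
$$
Also, $R(\tau,1)=-\tau\ln\tau-(1-\tau)\ln(1-\tau)$. This is the exponent of $\binom nk$, and hence of the counting bound.

### 3.2 Growth of low-degree polynomials

The edge $\omega(\tau)$ and the growth rate (3) are familiar in coding theory [17,18]. Extremal properties of Krawtchouk polynomials among all low-degree polynomials are studied in Ref. [19], and the same growth rate enters statistical decoding of linear codes [20]. We prove the form that we need.

**Lemma 1.** *The following hold uniformly in $k\le n/2$ and in $x$ in the support of $w$, with $u=|x|/n$.*

*(a) Every polynomial $f$ of degree at most $k$ on $\{\pm1\}^n$ satisfies*
$$
\mathbb E\Big[f(z)^2\,\Big|\,\sum_lz_l=x\Big]\le e^{nR(k/n,u)+o(n)}\|f\|^2 .
$$

*(b) If $x\ge2a_k$, then $P_k(x)\ge e^{nR(k/n,u)/2-o(n)}$.*

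*Proof.* By the symmetry $z\mapsto-z$, assume $x\ge0$. For $1\le j\le n/2$ put $\rho_j=\exp\operatorname{arcosh}_+(x/2a_j)$. Then, uniformly,
$$
\frac2n\sum_{j\le k}\ln\rho_j=R(k/n,u)+o(1). \tag{5}
$$
Indeed, $2a_j/n=\omega(j/n)(1+O(1/n))$. Moreover, the integrand in (3) is monotone in $s$ and is bounded by its integrable value at $u=1$.

Let $j_*$ be the largest $j\le n/2$ with $2a_j\le x$. For $1\le j\le j_*$ we have $x=a_j(\rho_j+\rho_j^{-1})$, while $\rho_j=1$ for $j>j_*$. Suppose that a sequence satisfies $b_0\geq 0$ and
$$
xb_j\le a_jb_{j-1}+a_{j+1}b_{j+1},\qquad a_0=0. \tag{6}
$$
We claim that $b_j\ge\rho_jb_{j-1}\geq 0$ for $1\le j\le j_*$. The case $j=1$ is immediate. Since $a_j$ increases and $\rho_j$ decreases, the induction step is
$$
a_{j+1}b_{j+1}\ge(x-a_j/\rho_j)b_j\ge(x-a_{j+1}/\rho_{j+1})b_j=a_{j+1}\rho_{j+1}b_j .
$$
Taking $b_j=P_j(x)$ and using (5) proves (b).

For (a), let $\psi$ be supported on $\{\sum_lz_l=x\}$, and let $b_j$ be the norm of its degree-$j$ Fourier part. Multiplication by $\sum_lz_l$ connects Fourier levels $j-1$ and $j$ through a biregular graph with degrees $n-j+1$ and $j$. The norm of this block is $a_j$. Since $(\sum_lz_l)\psi=x\psi$, inequality (6) holds. The claim then gives, for every $j\le k$,
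$$
b_j\le\|\psi\|\prod_{k<l\le n/2}\rho_l^{-1}.
$$
By (4) and (5), the projection of $\psi$ onto degrees at most $k$ has squared norm at most $e^{-n[I(u)-R(k/n,u)]+o(n)}\|\psi\|^2$. By duality, $\mathbb E[f^2\mathbf 1\{\sum_l z_l=x\}]$ is at most the same factor times $\|f\|^2$. Dividing by $w(x)$ proves (a). ∎

## 4. Storage capacity with arbitrary couplings

**Theorem 1.** *Let $0<m'<m<1$ and $0<\tau<\tau_m$.*

*(a) If $r<R(\tau,m)$, the AA model decodes whp.*

*(b) If $R(\tau,m)<r<I(m')$, then whp no network of order $p$ decodes.*

By (4), the interval in (b) is nonempty when $m'$ is close to $m$. Its upper end is the condition that typical cues be unambiguous.

The theorem also identifies the least order needed for a given rate $r<I(m')$: it is the solution $\tau$ of $R(\tau,m)=r$. As $m'\uparrow m$ and $r\uparrow I(m)$, this order tends to $\tau_m$.

### 4.1 Signal and crosstalk in Hebbian networks

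Assume $M\le2^N$. For any Hebbian network, the following hold whp for all $\sigma,i,\mu,x$ simultaneously:
$$
\#\{\nu:x_i^\nu=x\}\le2Mw(x)+2N,\qquad
\Big(\sum_{\nu\ne\mu}\xi_i^\nu F(x_i^\nu)\Big)^2\le4N\sum_{\nu\ne\mu}F(x_i^\nu)^2 .
$$
Each instance fails with probability at most $2e^{-2N}$, which suffices for a union bound. For the first inequality this is the binomial Chernoff bound. For the second it is Hoeffding's inequality, since the signs $\xi_i^\nu$ are independent of the $x_i^\nu$.

Hence, at every unambiguous cue for $\xi^\mu$,
$$
\Big(\sum_{\nu\ne\mu}\xi_i^\nu F(x_i^\nu)\Big)^2\le8N\sum_{|x|\le m'N+1}\big(Mw(x)+N\big)F(x)^2 . \tag{7}
$$

Take $F=P_k$. By $\|P_k\|=1$ and Lemma 1(a), the right side is at most $e^{o(n)}(e^{nr}+e^{nR(\tau,m')})$. Since $m>\omega(\tau)$, Lemma 1(b) shows that the signal $P_k(x_i^\mu)$ is positive and that its square is at least $e^{nR(\tau,m)-o(n)}$. The signal therefore dominates at every neuron, which proves Theorem 1(a).

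### 4.2 Random labels on clusters of points

The converse rests on the following lemma. Its proof adapts the golfing scheme of Gross [21] to sign constraints, in the spirit of randomized projection methods for linear inequalities [22].

**Lemma 2.** *Let $V$ be a $D$-dimensional Euclidean space of functions on a finite set. Let $\lambda_\mu$ be nonnegative measures on that set, with the indices $\mu$ divided into $B$ batches. Suppose that every batch $\mathcal B$ satisfies*
$$
\tfrac12\|f\|^2\le\sum_{\mu\in\mathcal B}\int f^2\,d\lambda_\mu\le2\|f\|^2\qquad(f\in V). \tag{8}
$$
*Let $y_\mu$ be independent uniform signs. The probability that some nonzero $f\in V$ satisfies $y_\mu f\ge0$ on the support of $\lambda_\mu$ for every $\mu$ is at most $2D(7/8)^B$.*

*Proof.* Call such an $f$ feasible. Given $g\in V$ and a batch $\mathcal B$, define $v\in V$ by
$$
\langle v,f\rangle=\sum_{\mu\in\mathcal B}\int(y_\mu g)_+\,y_\mu f\,d\lambda_\mu\qquad(f\in V),
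$$
and put $g'=g-v/2$. Every feasible $f$ has $\langle v,f\rangle\ge0$, so $\langle f,g'\rangle\le\langle f,g\rangle$.

Let $s=\langle v,g\rangle=\sum_{\mu\in\mathcal B}\int(y_\mu g)_+^2\,d\lambda_\mu$. The Cauchy–Schwarz inequality and (8) give $\|v\|^2\le2s$. Thus $\|g'\|^2\le\|g\|^2-s/2$. If $g$ is independent of the labels in $\mathcal B$, averaging over those labels gives
$$
\mathbb Es=\tfrac12\sum_{\mu\in\mathcal B}\int g^2\,d\lambda_\mu\ge\tfrac14\|g\|^2,
\qquad\text{so}\qquad \mathbb E\|g'\|^2\le\tfrac78\|g\|^2 .
$$

Choose an orthonormal basis $e_1,\dots,e_D$. Starting from each of the vectors $\pm e_a$, apply this step once for each batch, and call the results $g^{a,\pm}$. Then
$$
\mathbb E\sum_{a,\pm}\|g^{a,\pm}\|^2\le2D(7/8)^B .
$$

A feasible $f$ of unit norm satisfies $\langle f,g^{a,\pm}\rangle\le\pm\langle f,e_a\rangle$. Hence $|\langle f,e_a\rangle|\le\max_\pm\|g^{a,\pm}\|$. Summing the squares gives $\sum_{a,\pm}\|g^{a,\pm}\|^2\ge1$, and Markov's inequality completes the proof. ∎

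### 4.3 Proof of the converse

We use the matrix Chernoff inequality [23, Theorem 5.1.1]. Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $L$. Then
$$
\mathbb E\|Y\|\le2\|\mathbb EY\|+L\ln D . \tag{9}
$$
If moreover $\mathbb EY=s\,\mathrm{Id}$, then
$$
\mathbb P\big(\|Y-s\,\mathrm{Id}\|>s/4\big)\le2De^{-s/(48L)} . \tag{10}
$$
We apply these to sampled polynomials, as in Ref. [24], except that each sample is now a whole Hamming sphere.

*Reduction to one neuron.* Write $\xi^\mu=(y_\mu,z^\mu)$, where $y_\mu$ is the first entry. Let $V$ be the space of polynomials of degree at most $k$ on $\{\pm1\}^n$, so that $D\le2^n$. Let $x_0$ be the smallest point in the support of $w$ with $x_0\ge mN+1$. Define
$$
S_\mu=\{z:z\cdot z^\mu=x_0\},\qquad U_\nu=\{z:|z\cdot z^\nu|>m'N-1\},\qquad G_\mu=S_\mu\setminus\bigcup_{\nu\ne\mu}U_\nu .
$$
These sets do not depend on the labels $y_\mu$.

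For $z\in G_\mu$, the state $(+1,z)$ is an unambiguous cue for $\xi^\mu$. If a network decodes, then $f(z)=h_1(+1,z)$ lies in $V$ and satisfies $y_\mu f\ge0$ on every $G_\mu$. The inequality is strict when $y_\mu=-1$.

*Complete spheres.* Form $B=8N$ disjoint batches of $M'=\lfloor M/B\rfloor$ patterns each. For a set $E$, define two quadratic forms on $V$:
$$
A_\mu^E(f)=\frac1{|S_\mu|}\sum_{z\in S_\mu\cap E}f(z)^2,\qquad Q^E(f)=\mathbb E[f^2\mathbf 1_E].
$$
We omit the superscript when $E$ is the whole cube.

If $E$ is fixed and $z^\mu$ is uniform, then $\mathbb EA_\mu^E=Q^E$. In particular, $\mathbb EA_\mu=\mathrm{Id}$. Lemma 1(a) gives
$$
\|A_\mu^E\|\le\|A_\mu\|\le\Lambda:=e^{nR(\tau,m)+o(n)} .
$$
Since $r>R(\tau,m)$, the ratio $M'/\Lambda$ is exponentially large. By (10), whp every batch satisfies
$$
\tfrac34\,\mathrm{Id}\preceq\frac1{M'}\sum_{\mu\in\mathcal B}A_\mu\preceq\tfrac54\,\mathrm{Id}. \tag{11}
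$$

*Removal of the ambiguous cues.* We have $R(\tau,m')<R(\tau,m)<I(m')$, so $m'>\omega(\tau)$ by (4). Summing Lemma 1(a) over the spheres that make up $U_\nu$, and using (4) again, gives $\|Q^{U_\nu}\|\le e^{-cN}$. Also,
$$
\mathbb EQ^{U_\nu}=e^{-nI(m')+o(n)}\,\mathrm{Id}.
$$
Since $r<I(m')$, inequality (9) yields
$$
\mathbb E\Big\|\sum_\nu Q^{U_\nu}\Big\|\le e^{-cN}. \tag{12}
$$

To decouple the spheres from the removed sets, let $J$ contain each index independently with probability $1/2$. Put $E_J=\bigcup_{\nu\notin J}U_\nu$. If $z\in S_\mu\setminus G_\mu$, the event $\{\mu\in J,\ z\in E_J\}$ has probability at least $1/4$. Therefore
$$
W:=\sum_\mu A_\mu^{S_\mu\setminus G_\mu}\preceq4\,\mathbb E_J\sum_{\mu\in J}A_\mu^{E_J}.
$$

Given $J$ and $(z^\nu)_{\nu\notin J}$, the terms of the last sum are independent. Each has mean $Q^{E_J}\preceq\sum_\nu Q^{U_\nu}$. By (9) and (12),
$$
\mathbb E\|W\|\le8Me^{-cN}+4\Lambda\ln D=o(M').
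$$
Thus $\|W\|\le M'/4$ whp.

*Conclusion.* Let $\lambda_\mu$ give mass $1/(M'|S_\mu|)$ to each point of $G_\mu$. By (11) and the bound on $W$, condition (8) holds whp. This event depends only on the $z^\mu$. Conditionally on them, Lemma 2 excludes every nonzero feasible $f$, except with probability
$$
2^N(7/8)^{8N}\le(2/e)^N .
$$

Finally, each batch contains a nonempty $G_\mu$. Whp one of these has label $-1$, which excludes $f=0$. This proves Theorem 1(b). ∎

### 4.4 Correction of all cues

The same argument settles the traditional requirement, in which no cue is exempt.

**Corollary.** *Let $\frac12<m<1$ and $0<\tau<\tau_m$. Require that one update send every $\sigma$ with $\xi^\mu\cdot\sigma\ge mN$ to $\xi^\mu$, for every $\mu$. Put*
$$
r_*=\min\{R(\tau,m),\ \tfrac12I(2m-1)\}.
$$
*If $r<r_*$, the AA model meets the requirement whp. If $r>r_*$, whp no network of order $p$ meets it.*

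*Proof.* Suppose $r<r_*$. For some $\epsilon>0$, whp all pairs of patterns satisfy $|\xi^\mu\cdot\xi^\nu|\le(2m-1-\epsilon)N$. By the triangle inequality, every cue is then unambiguous with $m'=m-\epsilon$. Theorem 1(a) applies.

Suppose $r>\frac12I(2m-1)$. The overlaps of different pairs are pairwise independent. By the second-moment method, whp some pair has an overlap slightly above $2m-1$ and below $1$. A midpoint of this pair would have to be sent to both patterns.

Suppose $r>R(\tau,m)$. Choose $m'$ close to $m$, and apply Theorem 1(b) to a subcollection of patterns whose rate is slightly above $R(\tau,m)$. ∎

## 5. Diagonal interactions and retrieval dynamics

### 5.1 The cost of the diagonal terms

Define
$$
R^{\rm KH}(\tau,m)=\min_{0<u\le m}\Big\{I(u)+2\tau\ln\frac mu\Big\}.
$$

**Theorem 2.** *Let $0<m<1$, and start from a random cue.*

*(a) Let $0<\tau<\tau_m$. If $r<R(\tau,m)$, the AA model whp has $\sigma(t)=\xi^0$ for all $t\ge1$. If $r>R(\tau,m)$, each Hebbian network whp has $|m(1)|\le m+o(1)$.*

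*(b) Let $\tau>0$. If $r<R^{\rm KH}(\tau,m)$, the KH model whp has $\sigma(t)=\xi^0$ for all $t\ge1$. If $r>R^{\rm KH}(\tau,m)$, it whp has $|m(1)|\le m+o(1)$.*

*(c) For $0<\tau\le\tau_m$ we have $R^{\rm KH}(\tau,m)<R(\tau,m)$. Moreover, $R^{\rm KH}(\tau,m)=I(m)$ exactly when $\tau\ge\frac12m\operatorname{artanh}m$, and $\frac12m\operatorname{artanh}m>2\tau_m$.*

*Proof. Successful retrieval.* Both rates are at most $I(m)$, so we may choose $m'<m$ with $r<I(m')$. The random cue and $\xi^0$ itself are then whp unambiguous. It therefore suffices to show that the network decodes. For the AA model this is Theorem 1(a).

For the KH model,
$$
2p(|x|-1)_+^k\le|F^{\rm KH}(x)|\le2p(|x|+1)^k . \tag{13}
$$
The signal is positive. The right side of (7), divided by the squared signal, is at most
$$
e^{o(n)}\big[e^{n(r-R^{\rm KH})}+(m'/m)^{2k}\big]\to0 .
$$

*A criterion for failure.* Here $x_i^0=mn+O(1)$. Suppose that some deterministic $x'$ satisfies $F(x')\ne0$ and, for all $i$,
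$$
Mw(x')\ge e^{cN},\qquad Mw(x')F(x')^2\ge e^{cN}F(x_i^0)^2 . \tag{14}
$$
Whp, for every $i$, there are $L_i\ge Mw(x')/2$ patterns $\mu\ge1$ with $x_i^\mu=x'$.

Condition on everything except the entries $\xi_i^\mu$ of these patterns. Their contribution to $h_i$ has atoms of mass at most $L_i^{-1/2}$, spaced by $2|F(x')|$. The crosstalk therefore has modulus at most $|F(x_i^0)|$ with probability at most
$$
\big(1+|F(x_i^0)/F(x')|\big)L_i^{-1/2}\le Ce^{-cN/2}.
$$

Thus whp $\sigma(1)$ equals the output $\sigma'$ of the network with pattern $0$ erased. Given the cue, $\sigma'$ is independent of the positions of the errors. Hence whp
$$
\xi^0\cdot\sigma'=m\,\sigma(0)\cdot\sigma'+o(N),
$$
which gives $|m(1)|\le m+o(1)$.

*Failure of the KH model.* Let $u$ attain the minimum defining $R^{\rm KH}$, and take $x'=un+O(1)$. If $r>R^{\rm KH}\ge I(u)$, then (13) gives (14).

*Failure of a general Hebbian network.* The case $F=0$ is trivial, so normalize $\|F\|=1$. Lemma 1(a) gives $F(x_i^0)^2\le e^{nR(\tau,m)+o(n)}$. The recurrence (2) gives
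$$
\|xF\|\le2a_{k+1}=(\omega(\tau)+o(1))n .
$$
Apply Markov's inequality to the probability measure $wF^2$. For any fixed $\epsilon>0$, it yields a point $|x'|\le(\omega(\tau)+\epsilon)n$ with $w(x')F(x')^2\ge c/n$. This gives the second condition in (14). The first holds for small $\epsilon$, because $I(\omega(\tau))=R(\tau,\omega(\tau))<r$.

*Comparison of the rates.* The function minimized in $R^{\rm KH}$ is strictly convex, with derivative $\operatorname{artanh}u-2\tau/u$. Its minimum is at $u=m$ exactly when $2\tau\ge m\operatorname{artanh}m$. Comparing power series,
$$
\tfrac12m\operatorname{artanh}m=\sum_{j\ge1}\frac12\,\frac{m^{2j}}{2j-1}>\sum_{j\ge1}\binom{2j}{j}4^{-j}\frac{m^{2j}}{2j-1}=2\tau_m .
$$
This also gives $R^{\rm KH}<R$ at $\tau=\tau_m$.

For $\tau<\tau_m$, equation (3) gives $\partial_uR(\tau,u)>2\tau/u$ when $u>\omega(\tau)$. Integrating,
$$
R(\tau,m)>I(\omega(\tau))+2\tau\ln\frac m{\omega(\tau)}\ge R^{\rm KH}(\tau,m).\qquad∎
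$$

As an example, take cues with 10% errors, so that $m=0.8$. At $\tau=0.1$ the rates are as follows.

| Quantity | Rate |
|---|---|
| Shannon limit $I(m)$ | 0.368 |
| Counting bound $R(\tau,1)$ | 0.325 |
| Optimal decoding rate $R(\tau,m)$, attained by the AA model | 0.273 |
| KH rate $R^{\rm KH}(\tau,m)$ | 0.220 |

The AA model approaches the Shannon limit as $\tau\uparrow0.2$, whereas the KH model needs $\tau\simeq0.439$.

### 5.2 Time evolution of the overlap

At fixed $p$, retrieval can develop over many updates [5]. At extensive order, a fixed number of further updates does not increase the rate of the AA model.

**Theorem 3.** *Consider the AA model started from a random cue, with $0<m<1$, $0<\tau<\tau_m$ and $r>R(\tau,m)$. For every fixed $T$, the vector $(m(0),\dots,m(T))$ converges in distribution to the solution of*
$$
m(0)=m,\qquad m(t+1)=m(t)\,\operatorname{erf}\!\left(\sqrt{\frac{\tau}{2(1-\tau)}}\;g_t\right), \tag{15}
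$$
*where the $g_t$ are independent standard Gaussian variables.*

The proof is in Appendix A. Equation (15) has no retarded self-interaction, and $|m(t)|$ decreases at every step. The overlap does not self-average, because any two neurons share a fraction $\tau$ of their couplings.

## 6. Conclusion

At orders $0<\tau<\tau_m$, the diagonal terms of the KH model cost an exponential factor in one-step capacity. Once they are removed, no learning rule improves the exponent for correcting all unambiguous cues. The order needed to approach the Shannon limit is fixed by the edge $m=2\sqrt{\tau(1-\tau)}$ of the Krawtchouk zeros, which also appears in the linear programming bound for codes [17].

These results concern exponents, so learning may still gain subexponential factors. The converse for arbitrary couplings assumes a single update and success on every unambiguous cue. We have not determined whether optimized couplings gain from several updates, or from being allowed to fail on a small fraction of those cues. We have also not treated the AA model for $\tau\ge\tau_m$, where the cue reaches the oscillatory region of $P_k$.

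## Appendix A. Derivation of the overlap dynamics

We compare the network with the Markov chain
$$
\sigma_i(t+1)=\sigma_i(t)\operatorname{sgn}\big(\sqrt{k/n}\,g_t+\sqrt{1-k/n}\,\zeta_{i,t}\big),
$$
started at the cue. All $g_t$ and $\zeta_{i,t}$ are independent standard Gaussian variables. Let $\pi$ be the law of this chain.

By the law of large numbers given $(g_t)$, the overlap of the chain with $\xi^0$ converges to (15). The overlap between two of its states likewise converges to a product of the error-function factors. It suffices to show that the law of the true trajectory, given $\xi^0$ and the cue, approaches $\pi$ in total variation.

### A.1 Truncation and covariance

Choose $u_1\in(m,1]$ such that $R(\tau,u_1)<r$ and either $u_1=1$ or $I(u_1)>r$. If $r>R(\tau,1)$, take $u_1=1$. Otherwise, by (4), take $u_1$ slightly below the solution of $R(\tau,u)=r$.

The *truncated network* uses $\tilde P(x)=P_k(x)\mathbf 1\{|x|\le u_1n\}$ in (1). By Lemma 1(a) and (4), for some $\beta=e^{-cN}\ge M^{-1/2}$,
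$$
\max|\tilde P|\le\beta\sqrt M,\qquad \|P_k-\tilde P\|\le e^{-cN}.
$$

Fix $\epsilon>0$. Call a sequence of states *separated* if all pairwise overlaps have modulus at most $1-\epsilon$. For a deterministic separated sequence $\sigma(0),\dots,\sigma(t-1)$ with $t\le T$, put
$$
X_\mu=M^{-1/2}\big(\sigma_i(s)\,\xi_i^\mu\,\tilde P(x_i^\mu(s))\big)_{i\le N,\ s<t}\in\mathbb R^{Nt}.
$$
For $\mu\geq1$ these vectors are independent and centered, with entries bounded by $\beta$.

Before truncation and scaling, the entry $(i,s)$ equals
$$
\binom nk^{-1/2}\sum_{S\ni i,\ |S|=p}\ \prod_{j\in S}\xi_j^\mu\sigma_j(s).
$$
At equal times, these entries have variance $1$ and covariance $k/n$.

At different times, the modulus of a covariance is at most $|P_k(x)|\binom nk^{-1/2}$, or the same expression with $(n-1,k-1)$ in place of $(n,k)$. Here $|x|\le(1-\epsilon)N+2$. This bound is exponentially small by Lemma 1(a), since $R(\tau,1-\epsilon)<R(\tau,1)$.

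Hence the covariance of a sum of $M-2$ of the $X_\mu$ is entrywise within $e^{-cN}$ of the covariance $\Sigma$ of the Gaussian fields driving $\pi$. The eigenvalues of $\Sigma$ lie in $[\frac12,N]$.

### A.2 Probabilities of individual paths

Condition on the cue, on $\xi^0$, and on any one further pattern $\xi^\nu$. We claim that the truncated network satisfies
$$
\mathbb P\big(\sigma(1),\dots,\sigma(t)\big)\le(1+o(1))\,\pi\big(\sigma(1),\dots,\sigma(t)\big)+Ce^{-N^2}, \tag{A1}
$$
uniformly over paths for which $\sigma(0),\dots,\sigma(t-1)$ is separated.

Multiply coordinate $(i,s)$ by $\sigma_i(s)\sigma_i(s+1)$, transform $\Sigma$ accordingly, and put $X=\sum_{\mu\ne0,\nu}X_\mu$. The path can occur only if every coordinate of $X$ is at least $-2\beta$.

Let $\eta=\beta^{1/4}$, $\ell(v)=1/(1+e^{-v})$, and
$$
\Psi(x)=\prod_a\ell(N^2+x_a/\eta).
$$
On the event just described, $\Psi(X)\ge1-o(1)$.

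We use Lindeberg's replacement method with a relative error. The first three derivatives of $\ell$ are bounded in modulus by $\ell$. Therefore
$$
|D^3\Psi(y)[x,x,x]|\le(\|x\|_1/\eta)^3\,\Psi(y),\qquad
\Big|\ln\frac{\Psi(y+x)}{\Psi(y)}\Big|\le\frac{\|x\|_1}{\eta}.
$$
Replace the $X_\mu$, one at a time, by independent centered Gaussian vectors with the same covariance. The Taylor terms through second order agree.

Both $X_\mu$ and its replacement satisfy
$$
\mathbb E\big[\|X_\mu\|_1^3\,e^{\|X_\mu\|_1/\eta}\big]\le CN^3\beta/M .
$$
Each replacement therefore multiplies $\mathbb E\Psi$ by $1+O(N^3\beta^{1/4}/M)$. If $Y$ is the resulting Gaussian sum, then
$$
\mathbb E\Psi(X)=(1+o(1))\,\mathbb E\Psi(Y),\qquad
\mathbb E\Psi(Y)\le\mathbb P\big(Y+2N^2\eta\mathbf 1\ge0\big)+e^{-N^2}.
$$

The mean and covariance of $Y+2N^2\eta\mathbf 1$ are exponentially close to $0$ and $\Sigma$. On the Euclidean ball of radius $N^2$, its density is therefore $1+o(1)$ times that of $\mathcal N(0,\Sigma)$. The complement of this ball has probability at most $e^{-N^2}$. Finally, the probability of the positive orthant under $\mathcal N(0,\Sigma)$ is the probability of the path under $\pi$. This proves (A1).

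### A.3 Removal of the truncation

Stop the truncated trajectory at the first $t\le T$ for which either its states are not separated, or $|x_i^\mu(t)|>u_1n$ for some $i,\mu$. The path up to that time is covered by (A1). The additive errors remain negligible after summation over at most $2^{NT}$ paths and $M$ patterns.

There are three possible causes of stopping.

- **A pattern $\nu\ge1$ exceeds the cutoff.** This is impossible if $u_1=1$. Otherwise, the chain $\pi$ is independent of $\xi^\nu$. By (A1), the total probability is at most $CTNMe^{-nI(u_1)}+o(1)=o(1)$.
- **Pattern $0$ exceeds the cutoff.** Under $\pi$, whp $|m(t)|\le m+o(1)$. Since $m<u_1$, this cause has probability $o(1)$.
- **Separation fails.** The limiting overlaps between states under $\pi$ have modulus strictly below $1$. This cause has probability at most $\delta(\epsilon)+o(1)$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$.

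If stopping does not occur, the true and truncated trajectories coincide. By (A1), their law on this event is dominated by $(1+o(1))\pi$, up to a negligible mass. The total variation distance from $\pi$ is therefore at most $\delta(\epsilon)+o(1)$. Letting $\epsilon\to0$ proves Theorem 3. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] E. Gardner, J. Phys. A **20**, 3453 (1987).

[3] L. F. Abbott and Y. Arian, Phys. Rev. A **36**, 5091 (1987).

[4] D. Krotov and J. J. Hopfield, Adv. Neural Inf. Process. Syst. **29**, 1172 (2016).

[5] Y. Sumikawa and Y. Kabashima, arXiv:2604.03115 (2026).

[6] K. Mimura, J. Takeuchi, Y. Sumikawa, Y. Kabashima, and A. C. C. Coolen, arXiv:2506.00851 (2025).

[7] C. M. Newman, Neural Networks **1**, 223 (1988).

[8] S. S. Venkatesh and P. Baldi, J. Complexity **7**, 316 and 443 (1991).

[9] M. Löwe and F. Vermet, arXiv:2603.26217 (2026).

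[10] P. A. Chou, IEEE Trans. Inf. Theory **35**, 281 (1989).

[11] T.-D. Chiueh and R. M. Goodman, IEEE Trans. Neural Netw. **2**, 275 (1991).

[12] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[13] C. Lucibello and M. Mézard, Phys. Rev. Lett. **132**, 077301 (2024).

[14] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[15] E. Gardner, J. Phys. A **21**, 257 (1988).

[16] S. Chung, D. D. Lee, and H. Sompolinsky, Phys. Rev. X **8**, 031003 (2018).

[17] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, IEEE Trans. Inf. Theory **23**, 157 (1977).

[18] G. Kalai and N. Linial, IEEE Trans. Inf. Theory **41**, 1467 (1995).

[19] N. Kirshner and A. Samorodnitsky, IEEE Trans. Inf. Theory **67**, 3509 (2021).

[20] T. Debris-Alazard and J.-P. Tillich, "Statistical decoding," Proc. IEEE Int. Symp. Inf. Theory (2017).

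[21] D. Gross, IEEE Trans. Inf. Theory **57**, 1548 (2011).

[22] D. Leventhal and A. S. Lewis, Math. Oper. Res. **35**, 641 (2010).

[23] J. A. Tropp, Found. Trends Mach. Learn. **8**, 1 (2015).

[24] A. Cohen, M. A. Davenport, and D. Leviatan, Found. Comput. Math. **13**, 819 (2013).
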